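\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IF}{\mathbb{F}}
\DeclareMathOperator{\ld}{ld}

\begin{document}

\begin{frontmatter}

\title{Square-Root Space for Iterating Smooth Maps of Low Circuit Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The memory needed to compute the first $N$ points of an orbit with guaranteed
accuracy is studied. For interval maps, Spandl enclosed the precision per step
of validated floating-point iteration between two bounds related to the
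Lyapunov exponent $\lambda$. It is shown first that, in his setting and for
finite $\lambda$, the lower bound is exact. Direct iteration of a chaotic orbit
thus stores about $\lambda N/\ln 2$ bits. The main result is that far less
memory suffices. Let a self map of a cube have a H\"older continuous derivative
and be evaluated by uniform circuits of logarithmic depth, as polynomial maps
with rational coefficients are. Then the first $N$ points of every orbit can be
computed to $N$ binary places in space $O(\sqrt{N\log N})$, with no restriction
on time. Almost everywhere with respect to each invariant probability measure,
the asymptotic constant is at most $C\sqrt{\max(0,\lambda)}$, where $C$ depends
only on the map. For one explicit $C^2$ interval map of this class, an exponent
below $1/2$ would improve the exponent in Williams's simulation of time by
space.
\end{abstract}
\begin{keyword}
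Discrete dynamical systems \sep Lyapunov exponent \sep space complexity \sep
tree evaluation

\MSC 37M05 \sep 65P20 \sep 68Q25
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $f:D\to D$ be a smooth map of a compact interval or a cube, and let
$x_k=f^k(x)$ be the orbit of a given point $x$. Suppose that a program has to
print $x_0,\dots,x_N$ with a guaranteed error bound. On a chaotic orbit each
step amplifies the errors made before, so validated implementations work with
numbers whose length grows linearly in $N$ \cite{Mue01,Bla05}.

Spandl \cite{Sp} analyzed this growth for $C^2$ interval maps. His measure of
space is the \emph{loss of significance rate} $\sigma(x)$, the asymptotic
number of bits of precision per step. For orbits which have a Lyapunov exponent
$\lambda(x)$ and stay subexponentially far from $0$, his main theorem reads
\begin{equation}
\label{eq:spandl}
\frac{\max(0,\lambda(x))}{\ln 2}\leq\sigma(x)\leq
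\frac{\max(0,\overline{\lambda}(x))}{\ln 2}.
\end{equation}
Here $\overline{\lambda}(x)\geq\lambda(x)$ is an exponent in which small
derivatives are cut off. He also gives an optimality statement for the case
$\overline{\lambda}(x)=\lambda(x)$. A linear relation between precision and
time was later discussed for the Lorenz system \cite{WL}, and space has been
related to precision for differential equations at the level of polynomial
bounds \cite{BB}. Okada and Kijima \cite{OK1} asked whether the $N$-th term of a
chaotic sequence, generated for instance by the logistic map, can be obtained
in space $o(N)$. Their results \cite{OK1,OK2} concern the tent map with a random
or perturbed initial value. For a prescribed chaotic orbit of a general logistic
map, no bound of the form $N^{1-\epsilon}$ seems to have been known.

The present paper improves (\ref{eq:spandl}) in two steps.
Section~\ref{sec:direct} closes the gap: for finite $\lambda(x)$, the left
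inequality is an equality. Section~\ref{sec:main} then leaves direct iteration
and reduces the memory from linear to roughly the square root. The map may have
any dimension. It must have a H\"older continuous derivative and be evaluated
to $m$ places by uniform circuits of depth $O(\log^\kappa m)$. Polynomial maps
with rational coefficients have $\kappa=1$, and a map which can be evaluated in
polylogarithmic space has some finite $\kappa$. Let $S(x,N,p)$ be the total
work space of the new algorithm for error $2^{-p}$. The main result,
Theorem~\ref{thm:main}, gives
\begin{equation*}
S(x,N,p)=O\bigl(\sqrt{N\log^\kappa N}\,\bigr)
\quad\text{for all $x\in D$ and $p\leq N$,}
\end{equation*}
and, for almost every $x$ with respect to any invariant probability measure,
\begin{equation*}
\limsup_{N\to\infty}\frac{S(x,N,p)}{\sqrt{N\log^\kappa N}}\leq
C\sqrt{\max(0,\lambda(x))}
\end{equation*}
with $C$ independent of $x$. In particular, the question of Okada and Kijima
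has a positive answer for approximating the orbits of every logistic map with
rational parameter. There is no conflict with the optimality statement of
\cite{Sp}, which counts the digits of $x$ that influence the result. These
digits are still read, but they are never held in memory together. The price is
running time, for which no polynomial bound is claimed. Finally,
Theorem~\ref{thm:hard} shows that a fixed smooth interval map evaluates
arbitrary Boolean circuits, which is an obstacle to lowering the exponent $1/2$.

The method is modelled on Williams's simulation of multitape time $t$ in space
$O(\sqrt{t\log t})$ \cite{Wi}. From there come the division of time into blocks,
the enumeration and checking of a guessed structure, and the use of the tree
evaluation procedure of Cook and Mertz \cite{CM}. His theorem gives nothing when
applied to direct iteration, which takes at least quadratic time on a chaotic
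orbit. The missing ingredient is Newton's method applied to a whole orbit. This
is a familiar tool in shadowing \cite{GHYS} and in parallel computation
\cite{BZ}, and coarse sequential steps alternate with fine parallel corrections
in the parareal method \cite{LMT}. Gonzalez et al.\ \cite{GK} prove fast
convergence of such Newton iterations under a uniform negative Lyapunov
condition, and find the chaotic case badly conditioned. The observation added
here is that, even on a chaotic orbit, the only sequential part of a block is a
computation on short numbers. All long numbers can be confined to circuits of
small depth, whose values need not be stored.

\section{Precision in direct iteration and the logistic equation}
\label{sec:direct}

Throughout, $\ld$ is the logarithm to base $2$ and
$\lambda^+=\max(0,\lambda)$. The derivatives along the orbit and the (largest)
Lyapunov exponent are written
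\begin{equation*}
\Phi(k,l):=(f^{l-k})'(x_k)\quad(k\leq l),\qquad
\lambda(x):=\lim_{N\to\infty}\frac1N\ln\|\Phi(0,N)\|.
\end{equation*}

\subsection{The exact loss of significance rate}

The algorithm of \cite{Sp} iterates with floating-point numbers $\hat x_k$ of
precision $m$. It maintains bounds $\overline e_k\geq|\hat x_k-x_k|$ by
\begin{equation}
\label{eq:running}
\overline e_0=2^{-m}|\hat x_0|,\qquad
\overline e_{k+1}=\overline L_k\overline e_k+2^{-m}|\hat x_{k+1}|,
\end{equation}
where $\overline L_k$ bounds $|f'|$ on the current enclosure. The precision is
accepted if $\overline e_k\leq|\hat x_k|/(10^p+1)$ for all $k\leq N$. With
$m_{min}(x,N,p)$ the least accepted precision, one sets
$\sigma(x,p)=\limsup_N m_{min}(x,N,p)/N$ and $\sigma(x)=\lim_p\sigma(x,p)$. The
exponent on the right of (\ref{eq:spandl}) is
\begin{equation*}
\overline\lambda(x)=\lim_{\gamma\downarrow0}\,\limsup_{N\to\infty}
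\frac1N\sum_{k<N}\ln\max(\gamma,|f'(x_k)|).
\end{equation*}
The following properties are the ones on which the proof of (\ref{eq:spandl})
in \cite{Sp} rests.

\begin{assumption}
\label{ass:direct}
The set $D$ is a compact interval and $f$ is $C^2$. The orbit avoids $0$, and
$\ln\min_{k\leq N}|x_k|=o(N)$. There are constants $M$ and $K$, independent of
$k$ and $m$, with $|\hat x_k|\leq M$ and
$|f'(x_k)|\leq\overline L_k\leq|f'(x_k)|+K\overline e_k$.
\end{assumption}

\begin{theorem}
\label{thm:exact}
Under Assumption~\ref{ass:direct}, let $\lambda(x)$ exist and be finite. Then
$\sigma(x,p)=\sigma(x)=\lambda^+(x)/\ln2$ for every $p\in\IZ$.
\end{theorem}
\begin{proof}
The lower bound is that of \cite{Sp}: acceptance requires
$M\geq\overline e_N\geq2^{-m}|\hat x_0||\Phi(0,N)|$, and $|\hat x_0|\geq|x|/2$.

For the upper bound fix $\epsilon>0$. Since $\lambda=\lambda(x)$ is finite,
$\ln|\Phi(0,k)|=k\lambda+o(N)$ uniformly in $k\leq N$. Subtraction gives
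$\ln|\Phi(k,l)|=(l-k)\lambda+o(N)$ uniformly in $k\leq l\leq N$. So for large
$N$, all $k\leq l\leq N$ and all $j<N$,
\begin{equation*}
|\Phi(k,l)|\leq e^{(\lambda^++\epsilon)N},\qquad
|f'(x_j)|\geq e^{-\epsilon N},\qquad |x_k|\geq e^{-\epsilon N}.
\end{equation*}
Take $m=\lceil(\lambda^++4\epsilon)N/\ln2\rceil$. Let $l\leq N$ and suppose that
$\overline e_j\leq e^{-2\epsilon N}$ for all $j<l$. For these $j$ and large $N$,
\begin{equation*}
\overline L_j\leq(1+Ke^{-\epsilon N})|f'(x_j)|\leq(1+1/N)|f'(x_j)|.
\end{equation*}
Solving (\ref{eq:running}) gives, again for large $N$ independent of $l$,
\begin{equation*}
\overline e_l=2^{-m}\sum_{k=0}^l|\hat x_k|\prod_{j=k}^{l-1}\overline L_j
\leq3(N+1)Me^{-3\epsilon N}\leq e^{-2\epsilon N}.
\end{equation*}
By induction this holds for all $l\leq N$. As
$|\hat x_l|\geq e^{-\epsilon N}-e^{-2\epsilon N}$, the precision $m$ is accepted
for large $N$. Hence $\sigma(x,p)\leq(\lambda^++4\epsilon)/\ln2$.
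\end{proof}

The hypothesis $\overline\lambda(x)=\lambda(x)$ in the optimality statement of
\cite{Sp} is used there only to obtain this equality. For finite $\lambda(x)$ it
is therefore superfluous.

\subsection{An orbit of the logistic equation}
\label{sec:example}

The two sides of (\ref{eq:spandl}) can differ. Let $f(y)=4y(1-y)$,
$\theta=\sum_{j\geq1}2^{-j^2}$ and $x=\sin^2(\pi\theta)$, so that
$x_k=\sin^2(2^k\pi\theta)$. If $j$ is the least positive integer with $j^2>k$,
the fractional part of $2^k\theta$ lies between $2^{k-j^2}$ and
$\frac54\cdot2^{k-j^2}\leq\frac58$. Hence $\ln x_k=O(\sqrt k)$, and $x_k\to0$
along a set of indices of density one. The second fact gives
$\overline\lambda(x)=\ln f'(0)=\ln4$. The first, together with
\begin{equation*}
|\Phi(0,N)|=\prod_{k<N}4|\cos(2^{k+1}\pi\theta)|=2^N\sqrt{x_{N+1}/x_1},
\end{equation*}
gives $\lambda(x)=\ln2$. The computable change of variable $y\mapsto y/x$ makes
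the initial value rational, as required in \cite{Sp}, and preserves both
exponents. So (\ref{eq:spandl}) yields $1\leq\sigma\leq2$, whereas
Theorem~\ref{thm:exact} yields $\sigma=1$.

\subsection{From precision to space}

The logistic maps $f(y)=\mu y(1-y)$ also motivate the next section. For any
approximation $y_k$ of $x_k$,
\begin{equation*}
x_{k+1}=f(y_k)+f'(y_k)(x_k-y_k)-\mu(x_k-y_k)^2.
\end{equation*}
Without the last term this is a linear recursion, which can be solved in
logarithmic depth. Suppose the $y_k$ are accurate enough to predict the orbit up
to a time $t$, so that $y_k$ has a number of correct digits proportional to
$t-k$. Solving the linear recursion roughly doubles this number. For $k\leq t-s$
that is enough to predict up to time $t+s$. The remaining points need only
$O(s)$ digits and can be found by direct iteration. One thus expects $N/s$
rounds, each made of a shallow circuit and a computation on $O(s)$ bits. It will
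be shown that a round adds only $O(\log N)$ bits to the memory, and that the
$O(s)$ bits are shared by all rounds.

\section{The general algorithm and its space complexity}
\label{sec:main}

From now on $D=[0,1]^d$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the
induced matrix norm. Other boxes with rational corners reduce to this one by
scaling. The task is to print, for given $x\in D$ and integers $N,p\geq1$,
points $\hat x_0,\dots,\hat x_N$ with $|\hat x_k-x_k|\leq2^{-p}$. Relative
errors are treated after Theorem~\ref{thm:main}.

\subsection{The model and the specification of the algorithm}

The machine is a deterministic Turing machine with a write-only output tape.
Each coordinate of $x$ is given by a binary expansion $0.b_1b_2\dots$, and $b_i$
is supplied on request when $i$ is written on a work tape. All work tapes count
as space. Put $n:=N+p$. If $x$ is given instead by fractions of total length
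$b$, the digits requested below can be computed in additional space
$O(\ld(n+b))$ \cite{CDL,HAB}.

Let $D_m:=D\cap2^{-m}\IZ^d$, with points coded by $d(m+1)$ bits. For
$z\in\IR^d$, let $[z]_m\in D_m$ be obtained by clipping each coordinate to
$[0,1]$ and rounding down. Then
\begin{equation}
\label{eq:round}
|[z]_m-y|\leq|z-y|+2^{-m}\qquad(y\in D).
\end{equation}

\begin{definition}
Let $\kappa\geq1$ be an integer. A map $f:D\to D$ is \emph{admissible of order
$\kappa$} if it has a H\"older continuous derivative and if there are maps
$\hat f_m:D_m\to D_m$, $m\geq2$, with $|\hat f_m(y)-f(y)|\leq2^{-m}$, computed
by Boolean circuits of fan-in two and depth $O(\ld^\kappa m)$ which can be
printed from $m$ in space $O(\ld^\kappa m)$.
\end{definition}

The following known fact is used repeatedly \cite{CDL,HAB}.
\begin{itemize}
\item[(A)] There are logspace-uniform circuits of fan-in two and logarithmic
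depth for comparison, iterated addition, multiplication and division with
remainder of binary integers. The same holds for recovering a nonnegative
integer, smaller than the product of the first $k$ primes, from its residues
modulo these primes.
\end{itemize}
By (A), polynomial self maps of $D$ with rational coefficients are admissible of
order $1$. If $f'$ is H\"older continuous and $\hat f_m$ is computable in space
$O(\ld^cm)$ for an integer $c\geq1$, then $f$ is admissible of order $2c$, by
Borodin's simulation of space $S$ in depth $O(S^2)$ \cite{Bo}.

Fix an admissible $f$. Constants, including those in $O(\cdot)$, may depend on
$f$ and its circuits, but not on $x$, $N$ or $p$. Let $L\geq2$ be a power of two
with $\|f'\|\leq L$. Let $\nu\geq1$ be an integer such that $\alpha:=1/\nu$ is a
H\"older exponent of $f'$. For $y\in D_m$, let $A_m(y)$ be the matrix with
$j$-th column
\begin{equation*}
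\pm2^m\bigl(\hat f_{2m}(y\pm2^{-m}\mathbf e_j)-\hat f_{2m}(y)\bigr),
\end{equation*}
where $\mathbf e_j$ is the $j$-th unit vector and the sign is $+$ unless the
$j$-th coordinate of $y$ is $1$. Its entries lie in $2^{-m}\IZ$. By Taylor's
formula there is an integer $K\geq1$ such that, for all arguments,
\begin{equation}
\label{eq:K}
\begin{split}
\|f'(y)-f'(z)\|&\leq K|y-z|^\alpha,\\
|f(y)-f(z)-f'(z)(y-z)|&\leq K|y-z|^{1+\alpha},\\
\|A_m(y)-f'(y)\|&\leq K2^{-\alpha m}.
\end{split}
\end{equation}
The algorithm uses the parameters
\begin{gather*}
P:=p+3+N\ld L,\qquad B:=2P+4\nu+2,\qquad J:=2\nu\lceil\ld B\rceil,\\
\delta:=\lceil\ld n\rceil^\kappa,\qquad
s_0:=\lceil\ld n\rceil^2+\lceil\ld(14KN)\rceil.
\end{gather*}
A \emph{schedule} consists of an integer $s\geq s_0$ and integers
$0=t_0<t_1<\dots<t_h=N$. Its \emph{cost} is $s+h\delta$. It determines a long
and a short precision,
\begin{equation*}
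m:=2s(B+h),\qquad m':=(4\nu+2)s\leq m.
\end{equation*}
Two operations act on lists $y_0,y_1,\dots$ of points of $D_m$.

The operation $\mathtt{Extend}(q)$ takes a list ending at $t=t_{q-1}$. It puts
$u_t=[y_t]_{m'}$ and $u_{k+1}=\hat f_{m'}(u_k)$, and appends $y_k=u_k$ for
$t<k\leq t_q$.

The operation $\mathtt{Correct}$ solves the linear recursion
\begin{equation}
\label{eq:newton}
z_0=y_0,\qquad z_{k+1}=\hat f_m(y_k)+A_m(y_k)(z_k-y_k)
\end{equation}
exactly, over the whole list, and then replaces each $y_k$ by $[z_k]_m$. Neither
operation changes $y_0$. The algorithm is the following.
\begin{tabbing}
{\tt 1}\quad\= {\tt Input:} $x$, $N$, $p$\\
{\tt 2}\> {\tt for} \= each schedule, in order of nondecreasing cost, {\tt do}\\
{\tt 3}\>\> $y_0\leftarrow$ the first $m$ digits of each coordinate of $x$\\
{\tt 4}\>\> {\tt for} $q=1$ {\tt to} $h$ {\tt do}
 $\mathtt{Extend}(q)$; $\mathtt{Correct}$ {\tt end for}\\
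{\tt 5}\>\> apply $\mathtt{Correct}$ another $J$ times\\
{\tt 6}\>\> {\tt if} \= $|y_{k+1}-\hat f_m(y_k)|\leq2^{-P}$ for all $k<N$
 {\tt then}\\
{\tt 7}\>\>\> {\tt print} $[y_0]_{p+1},\dots,[y_N]_{p+1}$ and {\tt halt}\\
{\tt 8}\> {\tt end for}
\end{tabbing}
Lines {\tt 3} to {\tt 5} only define the lists, which are too long to be stored.
Subsection~\ref{sec:eval} explains how the test and the printed digits are
obtained.

\subsection{Error analysis and correctness}

The test in Line {\tt 6} guarantees the output, whatever the schedule is.

\begin{proposition}
If the test succeeds, then $|[y_k]_{p+1}-x_k|\leq2^{-p}$ for all $k\leq N$.
\end{proposition}
\begin{proof}
Let $e_k=|y_k-x_k|$. Since $m\geq P$, one has $e_0\leq2^{-P}$ and
$e_{k+1}\leq Le_k+2^{1-P}$. As $L\geq2$, this gives
$e_k\leq2^{2-P}L^N=2^{-p-1}$. Now apply (\ref{eq:round}).
\end{proof}

It remains to find schedules which pass the test.

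\begin{definition}
Integers $0=t_0<\dots<t_h=N$ form an \emph{$s$-partition} for $x$ if
$\|\Phi(k,l)\|\leq2^s$ whenever $t_{i-1}\leq k\leq l\leq t_i$ for some $i$. For
$s\geq\ld L$, the least possible $h$ is denoted by $h_s(x,N)$. A schedule is
\emph{good} if its times form an $s$-partition for its value of $s$.
\end{definition}

For the next two lemmas fix a good schedule. Put $\varepsilon:=2^{-s}$, so that
$14KN\leq\varepsilon^{-1}$, and let $\beta(k):=\min\{i:k\leq t_i\}$. Splitting
the product at the times $t_i$ gives
\begin{equation}
\label{eq:growth}
\|\Phi(k,l)\|\leq\varepsilon^{-(\beta(l)-\beta(k)+1)}\qquad(k\leq l\leq N).
\end{equation}
A list $y_0,\dots,y_{t_q}$, with $y_0$ as in Line {\tt 3}, is said to have
\emph{accuracy} $(q,a)$ if
\begin{equation*}
|y_k-x_k|\leq\varepsilon^{a+q-\beta(k)}\qquad(0\leq k\leq t_q).
\end{equation*}
Thus each block is known to $s$ more digits than its successor. Both lemmas use
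variation of constants: if $v_{k+1}-x_{k+1}=f'(x_k)(v_k-x_k)+r_k$ for
$t\leq k<l$, then
\begin{equation}
\label{eq:voc}
v_l-x_l=\Phi(t,l)(v_t-x_t)+\sum_{k=t}^{l-1}\Phi(k+1,l)\,r_k.
\end{equation}

\begin{lemma}
\label{lem:extend}
$\mathtt{Extend}(q)$ turns accuracy $(q-1,4\nu+2)$ into accuracy $(q,4\nu)$.
\end{lemma}
\begin{proof}
The old entries already satisfy the new requirement. With $t=t_{q-1}$, one has
$|u_t-x_t|\leq2\varepsilon^{4\nu+2}\leq\varepsilon^{4\nu}$. Let $t<l\leq t_q$ and
suppose that $|u_k-x_k|\leq\varepsilon^{4\nu}$ for $t\leq k<l$. By (\ref{eq:K}),
the remainders in (\ref{eq:voc}) for $v=u$ satisfy
\begin{equation*}
|r_k|\leq2^{-m'}+K\varepsilon^{4\nu(1+\alpha)}\leq2K\varepsilon^{4\nu+2}.
\end{equation*}
All times involved lie in $[t_{q-1},t_q]$. Hence
$|u_l-x_l|\leq\varepsilon^{-1}(2+2KN)\varepsilon^{4\nu+2}\leq\varepsilon^{4\nu}$,
and induction completes the proof.
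\end{proof}

\begin{lemma}
\label{lem:correct}
For real $a$ with $4\nu\leq a\leq B$, $\mathtt{Correct}$ turns accuracy $(q,a)$
into accuracy $(q,(1+\alpha)a-2)$.
\end{lemma}
\begin{proof}
Put $\eta_k=\varepsilon^{a+q-\beta(k)}$ for $k\leq t_q$. Then
$2^{-m}\leq\eta_k^2\leq\eta_k^{1+\alpha}$ and $\eta_k^\alpha\leq\varepsilon^4$.
Since $\eta_k=\eta_l\,\varepsilon^{\beta(l)-\beta(k)}$ and $\beta$ is
nondecreasing, (\ref{eq:growth}) implies
\begin{equation}
\label{eq:weights}
\|\Phi(j,l)\|\,\eta_k^{1+\alpha}\leq\varepsilon^{-1}\eta_l^{1+\alpha}
\qquad(k\leq j\leq l\leq t_q).
\end{equation}
It is shown by induction on $l$ that
\begin{equation}
\label{eq:claim}
|z_l-x_l|\leq\tfrac12\varepsilon^{-2}\eta_l^{1+\alpha}.
\end{equation}
Assume this for all indices $k<l$. For them $|z_k-x_k|\leq\eta_k$, and so
$|z_k-y_k|\leq2\eta_k$. By (\ref{eq:newton}), the remainders for $v=z$ are
\begin{align*}
r_k={}&\bigl(\hat f_m(y_k)-f(y_k)\bigr)
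 +\bigl(f(y_k)-f(x_k)-f'(x_k)(y_k-x_k)\bigr)\\
&+\bigl(A_m(y_k)-f'(x_k)\bigr)(z_k-y_k).
\end{align*}
Hence (\ref{eq:K}) gives
$|r_k|\leq2^{-m}+K\eta_k^{1+\alpha}+2K\eta_k^\alpha\cdot2\eta_k
\leq6K\eta_k^{1+\alpha}$. Moreover $|z_0-x_0|\leq2^{-m}\leq\eta_0^{1+\alpha}$. From
(\ref{eq:voc}) with $t=0$ and (\ref{eq:weights}),
\begin{equation*}
|z_l-x_l|\leq(1+6KN)\,\varepsilon^{-1}\eta_l^{1+\alpha},
\end{equation*}
which proves (\ref{eq:claim}). Rounding adds at most
$2^{-m}\leq\eta_l^{1+\alpha}$. So the new error at time $l$ is at most
$\varepsilon^{-2}\eta_l^{1+\alpha}\leq\varepsilon^{(1+\alpha)a-2+q-\beta(l)}$.
\end{proof}

\begin{proposition}
\label{prop:good}
Every good schedule passes the test. The algorithm halts, and all schedules it
visits have $s=O(n)$ and $m=O(n^2)$.
\end{proposition}
\begin{proof}
The initial list has accuracy $(0,4\nu+2)$. Since $(1+\alpha)4\nu-2=4\nu+2$, the
two lemmas show that the accuracy after round $q$ of Line {\tt 4} is
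$(q,4\nu+2)$. For $a\geq4\nu$ one has $(1+\alpha)a-2\geq(1+\alpha/2)a$. Each
correction in Line {\tt 5} therefore raises $a$ to $\min(B,(1+\alpha/2)a)$. As
$(1+\alpha/2)^{2\nu}\geq2$, the final accuracy is $(h,B)$, and all errors are at
most $2^{-2P}$. Since also $m\geq2P$,
\begin{equation*}
|y_{k+1}-\hat f_m(y_k)|\leq(L+2)2^{-2P}\leq2^{-P}.
\end{equation*}
The schedule with $h=1$ and $s=s_0+N\ld L$ is good and has cost $O(n)$. This
gives the remaining assertions.
\end{proof}

\subsection{Evaluation without storing the lists}
\label{sec:eval}

Let $w\geq2$. A \emph{$w$-circuit} is an acyclic Boolean circuit with three
kinds of gates: \emph{sources}, which carry a given bit and have weight $0$;
binary NAND gates, of weight $1$; and \emph{wide gates}, which apply an arbitrary
function $\{0,1\}^w\to\{0,1\}$ and have weight $\lceil\ld w\rceil$. Its
\emph{height} is the largest total weight of a directed path. It is
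\emph{described in space $U$} if its gates have names of length $O(U)$ and the
following can be computed from a name in space $O(U)$: the kind of the gate, its
$i$-th predecessor, the bit of a source, and the function of a wide gate at a
given argument.

The next lemma is the procedure of Cook and Mertz \cite{CM} (see also
\cite{Go}), combined with the register programs of Ben-Or and Cleve \cite{BC}. A
proof is included because the two weights are needed here.

\begin{lemma}
\label{lem:cm}
In a $w$-circuit of height $H$ described in space $U$, the value of any gate can
be computed in space $O(w+H+U)$.
\end{lemma}
\begin{proof}
Let $b=\lceil\ld w\rceil$ and $r=\lceil w/b\rceil\geq2$. Let $\IF$ be the field
with $4^b$ elements, which can be constructed by exhaustive search in space
$O(b)$. Choose $\theta_1,\dots,\theta_b\in\IF$ linearly independent over $\IF_2$,
with span $E$. A string $v\in\{0,1\}^w$, padded with zeros and cut into $r$
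groups of $b$ coordinates, defines a vector $\tilde v\in E^r$. For a wide gate
with function $G$ put
\begin{equation*}
Q(X_1,\dots,X_r)=\sum_{v\in\{0,1\}^w}G(v)\prod_{j=1}^r\
\prod_{e\in E\setminus\{\tilde v_j\}}\frac{X_j-e}{\tilde v_j-e}.
\end{equation*}
Then $Q(\tilde v)=G(v)$, and this formula can be evaluated in space $O(w+U)$.
The degree of $Q$ is at most $r(2^b-1)<4^b-1$. The sum of $c^i$ over
$c\in\IF\setminus\{0\}$ is $1$ for $i=0$ and vanishes for $0<i<4^b-1$. Therefore
\begin{equation}
\label{eq:cm}
\sum_{c\neq0}Q(c\,\xi+\tilde v)=G(v)\qquad\text{for every }\xi\in\IF^r.
\end{equation}

Take global registers $R_0,\dots,R_r\in\IF$, which occupy $O(w)$ bits. A
recursive procedure $\mathtt{Add}(g)$ is now defined which, for arbitrary
initial contents, adds the value of the gate $g$ to $R_0$ and restores the other
registers. To add $\theta\neq0$ times that value to $R_j$ instead, swap $R_0$
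and $R_j$, divide $R_0$ by $\theta$, call $\mathtt{Add}(g)$, and undo the
division and the swap.

For a source, add its bit. For a NAND gate with input values $v_1,v_2$, first
add $1$ to $R_0$. Then make four recursive calls, adding in turn $v_1$ to $R_1$,
$v_2$ to $R_2$, $v_1$ to $R_1$ and $v_2$ to $R_2$. Before each call, add
$R_1R_2$ to $R_0$. In characteristic two this restores the initial contents
$\xi_1,\xi_2$ of $R_1,R_2$, and $R_0$ grows by
\begin{equation*}
1+\xi_1\xi_2+(\xi_1+v_1)\xi_2+(\xi_1+v_1)(\xi_2+v_2)+\xi_1(\xi_2+v_2)=1+v_1v_2.
\end{equation*}
For a wide gate with input string $v$, do the following for each $c\neq0$.
Multiply $(R_1,\dots,R_r)$ by $c$, and add $\tilde v$ to it by one recursive call
per input bit. Add $Q(R_1,\dots,R_r)$ to $R_0$. Then add $\tilde v$ again and
divide by $c$. By (\ref{eq:cm}) this has the required effect.

A pending call at a NAND gate stores $O(1)$ bits. At a wide gate it stores $c$,
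the index of the current input and a program position, that is $O(b)$ bits. So
the stack has $O(H)$ bits. Names are not stacked. The name of the current gate
is recomputed from that of the first gate by following the predecessor indices
on the stack. This computation and the evaluation of $Q$ make no recursive
calls, so they share one area of size $O(w+U)$. A call with all registers zero
leaves the desired value in $R_0$.
\end{proof}

\begin{lemma}
\label{lem:circuit}
For each schedule visited by the algorithm, the result of the test and all
digits in Line {\tt 7} are values of gates in a $w$-circuit with $w=O(s)$ and
height $O((h+J)\delta)$. Given access to the input and the schedule, this
circuit is described in space $s+\delta$.
\end{lemma}
\begin{proof}
Let $w$ be a sufficiently large constant multiple of $s$. The sources are the
digits of $x$ and the constants $0$ and $1$. Unused inputs of wide gates are set
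to $0$. By Proposition~\ref{prop:good}, $\ld w$ and $\ld m$ are $O(\ld n)$. It
suffices to realize each operation in height $O(\delta)$.

In $\mathtt{Extend}(q)$, every appended digit is a function of the $d(m'+1)$
bits of $u_{t_{q-1}}$, which are leading digits of $y_{t_{q-1}}$. It is
represented by a single wide gate. The function of this gate is computed by
iterating the circuit for $\hat f_{m'}$. This needs two strings of length $O(s)$,
a counter, and $O(\delta)$ bits for evaluating that circuit depth first.

For $\mathtt{Correct}$, form in parallel the matrices
\begin{equation*}
M_k=2^{2m}\begin{pmatrix}A_m(y_k)&\hat f_m(y_k)-A_m(y_k)y_k\\0&1\end{pmatrix}.
\end{equation*}
Their entries are integers of $O(m)$ bits, obtained in depth $O(\delta)$ by
admissibility and (A). By (\ref{eq:newton}),
\begin{equation*}
Z_l:=M_{l-1}\cdots M_0\begin{pmatrix}2^my_0\\2^m\end{pmatrix}
=2^{(2l+1)m}\begin{pmatrix}z_l\\1\end{pmatrix}.
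\end{equation*}
Let $T$ be a constant multiple of $mN$ such that all entries of all $Z_l$ have
absolute value below $2^T$. Reduce the matrices and the vector modulo each of
the first $T+1$ primes. These primes have $O(\ld n)$ bits. Since $s\geq\ld^2n$,
any $\lceil\sqrt s\rceil$ reduced matrices occupy $O(s)$ bits, so each bit of
their product modulo the prime is one wide gate. For each $l$ and each prime,
multiply the $l$ matrices along a tree of arity $\lceil\sqrt s\rceil$. The tree
has $O(1+\ld N/\ld s)$ levels of weight $O(\ld s)$, hence height $O(\ld n)$. One
more level of wide gates applies the product to the vector and adds $2^T$ to
each entry. This gives the residues of integers in $[0,2^{T+1})$, which are
recovered by (A). Subtracting $2^T$, clipping and dropping digits yields
$[z_l]_m$ in further depth $O(\ld n)$.

The test is a conjunction of $dN$ comparisons and has depth $O(\delta)$. A gate
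is named by the number of the operation, a bounded number of indices of length
$O(\ld n)$ (time, prime, tree node, entry, digit), and its number inside one of
the uniform subcircuits. These data determine its kind and its predecessors in
space $O(\delta)$. All wide gates have functions computable in space
$O(s+\delta)$.
\end{proof}

\subsection{Space complexity and the Lyapunov exponent}

The algorithm is implemented by applying Lemma~\ref{lem:cm} first to the test
and then, if the test succeeds, to one printed digit after another. Let
$S(x,N,p)$ be the space used.

\begin{proposition}
\label{prop:blocks}
There is a constant $C_0$ such that for all $x$, $N$, $p$ and all integers
$s\geq\ld L$,
\begin{equation*}
S(x,N,p)\leq C_0\bigl(s+h_s(x,N)\ld^\kappa n+\ld^{\kappa+1}n\bigr).
\end{equation*}
\end{proposition}
\begin{proof}
A shortest $s$-partition, together with the value $\max(s,s_0)$, is a good
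schedule of cost at most $c:=s+s_0+h_s(x,N)\delta$. By
Proposition~\ref{prop:good}, no schedule of larger cost is visited. A schedule
of cost at most $c$ can be stored in $O(c)$ bits, because $\ld N\leq\delta$. By
Lemmas~\ref{lem:cm} and~\ref{lem:circuit} it is processed in space
$O(c+J\delta)$, and this space is reused. Finally,
$s_0+J\delta=O(\ld^{\kappa+1}n)$.
\end{proof}

Note that the algorithm is not told $s$ or the partition. To estimate $h_s$, the
expansion is averaged over windows of fixed length.

\begin{definition}
For integers $\tau\geq1$ let $g_\tau(y):=\frac1\tau\ln\max(1,\|(f^\tau)'(y)\|)$,
a continuous function with values in $[0,\ln L]$. Put
\begin{equation*}
\Lambda(x):=\inf_{\tau\geq1}\,\limsup_{N\to\infty}\frac1N\sum_{j<N}g_\tau(x_j).
\end{equation*}
\end{definition}

\begin{lemma}
\label{lem:count}
For all $\tau\geq1$ and $k\leq l$,
\begin{equation}
\label{eq:window}
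\ln\|\Phi(k,l)\|\leq2\tau\ln L+\sum_{j=k}^{l-1}g_\tau(x_j).
\end{equation}
If $s\geq(4\tau+2)\ld L$, then $h_s(x,N)\leq1+\frac3s\sum_{j<N}g_\tau(x_j)$.
\end{lemma}
\begin{proof}
Fix a residue class modulo $\tau$. Cut the product $\Phi(k,l)$ into pieces of
length $\tau$ starting at times in this class, and at most $2\tau$ single
factors. This bounds $\ln\|\Phi(k,l)\|$ by $2\tau\ln L+\tau\sum g_\tau(x_j)$,
where $j$ runs over the members of the class in $[k,l)$. The average over all
classes is (\ref{eq:window}).

Given $t_{i-1}<N$, let $t_i$ be the first time at which the sum of $g_\tau(x_j)$
over $t_{i-1}\leq j<t_i$ reaches $\frac s2\ln2$, or $N$ if that comes first. Each
such sum is at most $\frac s2\ln2+\ln L$. By (\ref{eq:window}) and the condition
on $s$, this is an $s$-partition. Every block but the last has sum at least
$\frac s2\ln2>\frac s3$.
\end{proof}

\begin{proposition}
\label{prop:lyap}
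Let $\rho$ be an $f$-invariant Borel probability measure. Then
$\Lambda(x)=\lambda^+(x)$ for $\rho$-almost every $x$. If $\rho$ is ergodic with
largest Lyapunov exponent $\lambda_\rho$, then $\Lambda(x)=\lambda_\rho^+$ for
every $x$ whose orbit is equidistributed with respect to $\rho$.
\end{proposition}
\begin{proof}
By the Furstenberg--Kesten theorem \cite{FK}, $\lambda(x)$ exists in
$[-\infty,\ln L]$ almost everywhere. At these points $g_\tau(x)\to\lambda^+(x)$,
and (\ref{eq:window}) with $k=0$ shows $\lambda^+(x)\leq\Lambda(x)$. On the other
hand, Birkhoff's ergodic theorem and bounded convergence give
$\int\Lambda\,d\rho\leq\int g_\tau\,d\rho\to\int\lambda^+d\rho$. This proves the
first assertion. On an equidistributed orbit,
$\Lambda(x)=\inf_\tau\int g_\tau\,d\rho$ by continuity of $g_\tau$. For ergodic
$\rho$ almost every orbit is equidistributed, so this number is
$\lambda_\rho^+$.
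\end{proof}

On exceptional orbits $\Lambda$ can exceed $\lambda^+$. The orbit in
Subsection~\ref{sec:example} has $\Lambda=\ln4$ and $\lambda=\ln2$. The main
result can now be stated.

\begin{theorem}
\label{thm:main}
Let $f:[0,1]^d\to[0,1]^d$ be admissible of order $\kappa$. The algorithm prints
$x_0,\dots,x_N$ with error at most $2^{-p}$, and there is a constant $C$,
depending only on $f$ and its circuits, with the following properties.
\begin{itemize}
\item[(a)] For all $x$, $N$ and $p$,
\begin{equation*}
S(x,N,p)\leq C\Bigl(\sqrt{N\ld^\kappa(N+p)}+\ld^{\kappa+1}(N+p)\Bigr).
\end{equation*}
\item[(b)] For all $x$,
\begin{equation*}
\limsup_{N\to\infty}\ \max_{p\leq N}\frac{S(x,N,p)}{\sqrt{N\ld^\kappa N}}
\leq C\sqrt{\Lambda(x)}.
\end{equation*}
The right side equals $C\sqrt{\max(0,\lambda(x))}$ almost everywhere with respect
to every invariant probability measure.
\end{itemize}
\end{theorem}
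\begin{proof}
For (a), let $b=\lceil\sqrt{N\ld^\kappa n}\,\rceil$ and $s=b\ld L$. Blocks of
length at most $b$ form an $s$-partition, so $h_s(x,N)\leq1+N/b$. Now apply
Proposition~\ref{prop:blocks}.

For (b), let $\Lambda'>\Lambda(x)$. Choose $\tau$ such that
$\sum_{j<N}g_\tau(x_j)\leq\Lambda'N$ for large $N$, and put
$s=\lceil\sqrt{\Lambda'N\ld^\kappa N}\,\rceil$. For large $N$,
Lemma~\ref{lem:count} gives $h_s(x,N)\leq1+3\Lambda'N/s$. Since $n\leq2N$,
Proposition~\ref{prop:blocks} bounds the upper limit by $4C_0\sqrt{\Lambda'}$.
Let $\Lambda'$ decrease to $\Lambda(x)$ and use Proposition~\ref{prop:lyap}.
\end{proof}

\begin{corollary}
For every polynomial self map of $[0,1]^d$ with rational coefficients, the first
$N$ points of any orbit can be computed to $N$ binary places in space
$O(\sqrt{N\ld N})$. This includes $y\mapsto\mu y(1-y)$ for every rational
$\mu\in(0,4]$.
\end{corollary}

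The bound (b) also covers the task posed in \cite{Sp}, namely a fixed relative
error $10^{-p}$, $p\geq1$, for $d=1$ and an orbit with
$\ln\min_{k\leq N}x_k=o(N)$. Run the algorithm with absolute errors $2^{-p'}$,
$p'=1,2,\dots$, and suppress the output until a run has
$\hat x_k\geq2^{4p+1-p'}$ for all $k$. This condition is checked digit by digit
with a counter, and it implies $2^{-p'}\leq10^{-p}x_k$. For large $N$ it is met
by some $p'\leq N$. That run is then repeated with output.

\subsection{On the optimality of the exponent}

No unconditional lower bound of order $\sqrt N$ is proved here. It is shown
instead that smooth interval maps are at least as hard to iterate as general
circuits are to evaluate, up to a logarithmic factor in the size. Coding a
computation in the digits of a point is a classical idea; see Moore \cite{Mo}
for maps of the plane. Circuits are assumed to be listed in topological order.

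\begin{theorem}
\label{thm:hard}
For each integer $r\geq2$ there is a $C^r$ map $f:[0,1]\to[0,1]$, admissible of
order $1$, with the following property. From a Boolean circuit of fan-in two and
size $t\geq2$, together with its input, one can compute in space $O(\ld t)$ a
number $N=O(t\ld t)$ and the eventually periodic expansion of a point $x$ such
that $f^N(x)\leq\frac38-\frac1{56}$ if the output is $1$, and
$f^N(x)\geq\frac38+\frac1{56}$ if it is $0$.
\end{theorem}
\begin{proof}
Choose a piecewise polynomial $C^r$ function $\psi:\IR\to[0,1]$, with rational
coefficients and dyadic break points, which equals $1$ on $[\frac18,\frac78]$
and vanishes outside $[\frac1{16},\frac{15}{16}]$. Expansions are octal in this
proof. An \emph{instruction} is a word $\omega=c\,u\,v\,6$ with $c\in\{1,2\}$ and
$u,v\in\{4,5\}^b$ for some $b\geq1$. Read $u$ and $v$ as binary numbers, with $4$
for zero and $5$ for one. Call such a number \emph{valid} if it is at least
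$(r+1)|\omega|$. Let $a(\omega)$ be $8^{-u}+8^{-v}$, with the terms of invalid
numbers omitted. With $\{\cdot\}$ the fractional part, define
\begin{equation*}
f(y)=\{8y\}\,\psi(\{8y\})+
\sum_\omega a(\omega)\,\psi\bigl(8^{|\omega|}(y-0.\omega)\bigr).
\end{equation*}
The first term is $C^r$. The terms with $|\omega|=k$ have disjoint supports, and
their sum has $C^r$ norm $O(8^{-(r+1)k}8^{rk})=O(8^{-k})$. Hence $f$ is $C^r$.
Also $0\leq f\leq\frac{15}{16}+\sum_{k\geq4}2\cdot8^{-3k}<1$.

To evaluate $f$ at $y\in D_m$, omit the lengths $k>m$, which contribute less than
$2^{-m-3}$. For each $k\leq m$ only the word formed by the first $k$ digits of
$y$ can contribute. By (A), these at most $m$ terms and the first term can be
computed in parallel, each within $2^{-m-3}/(m+1)$, and added in uniform depth
$O(\ld m)$. Rounding to a nearest point of $D_m$ gives $\hat f_m$. So $f$ is
admissible of order $1$.

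Suppose all digits of $y$ lie in $\{1,\dots,6\}$. Then every tail of the
expansion has its value in $[\frac17,\frac67]$, where $\psi=1$. So $f$ deletes
the first digit and, if $y$ begins with an instruction $\omega$, adds
$a(\omega)$. This instruction is unique, since it ends at the first $6$. As long
as no carry occurs, the addition raises by one the digits at distances $u$ and
$v$ from the deleted digit, for those of $u,v$ which are valid.

Convert the given circuit into NAND gates $G_1,\dots,G_{t'}$, $t'=O(t)$, with
output $G_{t'}$, such that each gate feeds at most two wires and each input is a
constant or an earlier gate. This is done in logarithmic space, using chains of
double negations to copy values. Choose $b=O(\ld t)$ with $2^b>t'R$, where
$R=(r+1)(2b+2)$. Represent $G_i$ by the \emph{record} $c\,u\,v\,6\dots6$ of
length $R$, with $u,v\in\{4,5\}^b$. The \emph{counter} $c$ is one plus the number
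of inputs of $G_i$ which are the constant $1$. The numbers $u,v$ describe the
outgoing wires: a wire to $G_j$ is coded by the valid number $(j-i)R$, and a
missing wire by $0$. The expansion of $x$ consists of all records in order,
followed by sixes.

After $(i-1)R$ steps the expansion begins with record $i$, and the counter of
each record $j\geq i$ is one plus the number of inputs of $G_j$ which have value
$1$ and come from constants or from $G_1,\dots,G_{i-1}$. This follows by
induction on $i$. Indeed, it implies that record $i$ begins with an instruction
exactly if $G_i$ has value $1$. In that case the next step raises the counters
of its successors. Counters never exceed $3$, so there is no carry. In the
following $R-1$ steps the leading digit is $4$, $5$ or $6$, and $f$ only shifts.

For $N=(t'-1)R$, the leading digit of $f^N(x)$ is therefore at most $2$ if the
output is $1$, and equal to $3$ otherwise. The tail lies in
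$[\frac17,\frac67]$, which gives the stated inequalities.
\end{proof}

\begin{corollary}
Let $f$ be the map of Theorem~\ref{thm:hard} and let $\gamma>0$. If $f^N(x)$ can
be computed within $2^{-6}$ in space $O(N^\gamma)$, uniformly in $x$, then
circuits of size $t$ can be evaluated in space $O((t\ld t)^\gamma)$.
\end{corollary}
\begin{proof}
Recompute each requested digit of $x$ from the circuit, and compare the result
with $\frac38$. This suffices since $2^{-6}<\frac1{56}$.
\end{proof}

A multitape Turing machine with a constructible time bound $t$, at least the
input length, is simulated by uniform circuits of size $O(t\ld t)$ \cite{PF}. Any
$\gamma<1/2$ would thus improve the exponent in Williams's theorem \cite{Wi}. No
such improvement appears to be known for multitape machines.

\section{Conclusions}

Two resources have been separated. The first is the precision of direct
iteration. In the setting of \cite{Sp}, with a finite Lyapunov exponent, it is
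exactly $\lambda^+/\ln2$ bits per step. The second is the memory needed when any
algorithm is allowed. For admissible maps of any dimension it is at most
$\sqrt N$ times a power of $\log N$ on every orbit. On orbits which are typical
for an invariant measure, the Lyapunov exponent enters this bound through its
square root.

The algorithm recomputes intermediate values very often, and the only bound
obtained on its running time is exponential in its space. It is therefore not a
replacement for validated iteration in practice. Two questions remain open:
whether a comparable saving is possible in polynomial time, and whether
polynomial maps, to which the construction in Theorem~\ref{thm:hard} does not
apply, admit an exponent below $1/2$.

\begin{thebibliography}{99}

\bibitem{BZ}
A.~Bellen, M.~Zennaro, Parallel algorithms for initial-value problems for
difference and differential equations, J. Comput. Appl. Math. 25 (1989)
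341--350.

\bibitem{BC}
M.~Ben-Or, R.~Cleve, Computing algebraic formulas using a constant number of
registers, SIAM J. Comput. 21 (1992) 54--58.

\bibitem{BB}
M.~Blanc, O.~Bournez, The complexity of computing in continuous time: space
complexity is precision, arXiv:2403.02499, 2024.

\bibitem{Bla05}
J.~Blanck, Efficient exact computation of iterated maps, J. Log. Algebr.
Program. 64 (2005) 41--59.

\bibitem{Bo}
A.~Borodin, On relating time and space to size and depth, SIAM J. Comput. 6
(1977) 733--744.

\bibitem{CDL}
A.~Chiu, G.~Davida, B.~Litow, Division in logspace-uniform $\mathrm{NC}^1$,
RAIRO Theor. Inform. Appl. 35 (2001) 259--275.

\bibitem{CM}
J.~Cook, I.~Mertz, Tree evaluation is in space $O(\log n\cdot\log\log n)$, in:
Proc. 56th ACM Symposium on Theory of Computing, 2024.

\bibitem{FK}
H.~Furstenberg, H.~Kesten, Products of random matrices, Ann. Math. Statist. 31
(1960) 457--469.

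\bibitem{Go}
O.~Goldreich, On the Cook--Mertz tree evaluation procedure, Electronic
Colloquium on Computational Complexity, 2024.

\bibitem{GK}
X.~Gonzalez, L.~Kozachkov, D.M. Zoltowski, K.L. Clarkson, S.~Linderman,
Predictability enables parallelization of nonlinear state space models,
arXiv:2508.16817, 2025.

\bibitem{GHYS}
C.~Grebogi, S.M. Hammel, J.A. Yorke, T.~Sauer, Shadowing of physical
trajectories in chaotic dynamics: containment and refinement, Phys. Rev. Lett.
65 (1990) 1527--1530.

\bibitem{HAB}
W.~Hesse, E.~Allender, D.A.M. Barrington, Uniform constant-depth threshold
circuits for division and iterated multiplication, J. Comput. System Sci. 65
(2002) 695--716.

\bibitem{LMT}
J.-L. Lions, Y.~Maday, G.~Turinici, R\'esolution d'EDP par un sch\'ema en temps
``parar\'eel'', C. R. Acad. Sci. Paris S\'er. I 332 (2001) 661--668.

\bibitem{Mo}
C.~Moore, Generalized shifts: unpredictability and undecidability in dynamical
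systems, Nonlinearity 4 (1991) 199--230.

\bibitem{Mue01}
N.T. M\"uller, The iRRAM: exact arithmetic in C++, in: Computability and
Complexity in Analysis, Lecture Notes in Computer Science 2064, Springer, 2001,
pp. 222--252.

\bibitem{OK1}
N.~Okada, S.~Kijima, The space complexity of generating tent codes,
arXiv:2310.14185, 2023.

\bibitem{OK2}
N.~Okada, S.~Kijima, A smoothed analysis of the space complexity of computing a
chaotic sequence, arXiv:2405.00327, 2024.

\bibitem{PF}
N.~Pippenger, M.J. Fischer, Relations among complexity measures, J. ACM 26
(1979) 361--381.

\bibitem{Sp}
C.~Spandl, Computational complexity of iterated maps on the interval,
arXiv:1003.6036, 2010.

\bibitem{WL}
P.~Wang, J.~Li, On the relation between reliable computation time, float-point
precision and the Lyapunov exponent in chaotic systems, arXiv:1410.4919, 2014.

\bibitem{Wi}
R.~Williams, Simulating time with square-root space, in: Proc. 57th ACM
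Symposium on Theory of Computing, 2025; arXiv:2502.17779.

\end{thebibliography}

\end{document}
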